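# A Short Convergence Proof for Conjugate Gradient Type Methods Applied to an Edge-Preserving Regularization Functional

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Chan and Morini restore images corrupted by impulse noise by minimizing a smooth edge-preserving functional. They prove that five conjugate gradient methods, run with the step length formula of Sun and Zhang, converge to its minimizer. The potential is assumed even and twice continuously differentiable with positive second derivative, and at least one pixel is kept fixed. Their proof verifies the hypotheses of the Sun–Zhang convergence theorem and then quotes that theorem. In this paper, we give a short proof of the same result that quotes no convergence theorem. One argument serves all five methods, and the choice of method enters only through an elementary bound on a product of its parameters.

## 1 Introduction

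Impulse noise destroys the gray levels of some pixels and leaves the others intact. The two-phase methods of [3, 4] first locate the suspect pixels with a median-type filter, and then recompute only those pixels by minimizing a regularization functional. Cai, Chan and Morini [2] made this functional smooth by dropping its data-fitting term. They minimized it by conjugate gradient (CG) methods that use the explicit step length of Sun and Zhang [14] in place of a line search. Their main result, [2, Theorem 4], is that the iterates converge to the minimizer for five classical choices of the CG parameter $\beta_k$. The functional and its minimization are studied further in [1].

The proof in [2] has two parts. The first establishes smoothness and strong convexity near a level set. It embeds the Hessian in a larger matrix, appeals to irreducible diagonal dominance, and treats existence, coercivity and the choice of a neighborhood by separate arguments. The second part, the entire analysis of the iteration, is quoted from [14].

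In this paper, we prove both parts directly. For the first, we write the functional in terms of an injective difference matrix. For the second, we suppose that the gradients $\mathbf g_k$ stay away from zero and resolve the recursion $\mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}$ into two components. The component along $\mathbf g_k$ shows that $\|\mathbf d_k\|\to\infty$. The component orthogonal to $\mathbf g_k$ shows that $\|\mathbf d_k\|$ is at most a constant times a product of the $\beta_j$. For each of the five methods, this product is too small.

The ingredients have precedents. Difference matrices are standard in edge-preserving regularization, see [12]. The step estimates in Theorem 2 are essentially those of [14], and are a form of Zoutendijk's condition [15]. Powell [13] resolves $\mathbf d_k$ in the same way for exact line searches. The estimate along $\mathbf g_k$ follows Dai et al. [5], and conditions on products of the $\beta_j$ appear in [5, 10]. The orthogonal estimate rearranges an inequality of Dai and Yuan [7]. The facts we use about the individual formulas are classical, see [6, 7, 9]. Unified analyses through ratios $\omega_k/\omega_{k-1}$ are given in [8] and, for vector optimization, in [11, Theorem 4.3].

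The arguments in [7] and [11, Theorem 4.3] work with descent directions, derive a linear growth bound, and compare it with the harmonic series. Our simplification is to use the Dai–Yuan inequality multiplicatively. No growth rate is then needed, and $\mathbf d_k$ need not be a descent direction. This is what allows the five methods to be treated together.

Section 2 recalls the functional and the algorithm. Section 3 derives the properties of the functional, Section 4 proves convergence, and Section 5 concludes.

## 2 Review of the Method

### The Functional

Let $\mathcal A=\{1,\dots,M\}\times\{1,\dots,N\}$ be the pixel grid, and let $\mathcal V_p\subset\mathcal A$ be the set of horizontal and vertical neighbors of a pixel $p$. The observed gray levels are $y_p\in[s_{\min},s_{\max}]$. The first phase selects a set $\mathcal N\subset\mathcal A$ of $c\ge1$ pixels. As in [2], we assume that $\mathcal N\ne\mathcal A$; otherwise every constant image would be a minimizer. For $\mathbf u=(u_p)_{p\in\mathcal N}\in\mathbb R^c$, the functional is

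$$
\mathcal F(\mathbf u)=\sum_{p\in\mathcal N}\Big(2\sum_{q\in\mathcal V_p\setminus\mathcal N}\varphi(u_p-y_q)+\sum_{q\in\mathcal V_p\cap\mathcal N}\varphi(u_p-u_q)\Big). \tag{1}
$$

The potential $\varphi$ is even and twice continuously differentiable, with $\varphi''>0$. In particular, $\varphi(t)$ increases to infinity with $|t|$. (In [2], $\mathcal F$ and $\varphi$ are written $\mathcal F_\alpha$ and $\varphi_\alpha$.)

### The Minimization Algorithm

Let $f:\mathbb R^c\to\mathbb R$ be continuously differentiable. Fix $\mathbf u_0$ and put $\Delta=\{\mathbf u: f(\mathbf u)\le f(\mathbf u_0)\}$. With $\mathbf g_k=\nabla f(\mathbf u_k)$ and $\mathbf d_0=-\mathbf g_0$, the iteration is

$$
\mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}\quad(k\ge1),\qquad
\mathbf u_{k+1}=\mathbf u_k+\mathbf s_k,\qquad \mathbf s_k=\alpha_k\mathbf d_k. \tag{2}
$$

Write $\mathbf z_k=\mathbf g_k-\mathbf g_{k-1}$. The Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel, conjugate descent and Dai–Yuan methods use, respectively,

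$$
\begin{gathered}
\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad
\beta_k^{PR}=\frac{\mathbf g_k^T\mathbf z_k}{\|\mathbf g_{k-1}\|^2},\qquad
\beta_k^{HS}=\frac{\mathbf g_k^T\mathbf z_k}{\mathbf d_{k-1}^T\mathbf z_k},\\
\beta_k^{CD}=\frac{\|\mathbf g_k\|^2}{-\mathbf g_{k-1}^T\mathbf d_{k-1}},\qquad
\beta_k^{DY}=\frac{\|\mathbf g_k\|^2}{\mathbf d_{k-1}^T\mathbf z_k}.
\end{gathered} \tag{3}
$$

Let $\mu>0$ be any constant such that

$$
\|\nabla f(\mathbf u)-\nabla f(\mathbf v)\|\le\mu\|\mathbf u-\mathbf v\|,\qquad \mathbf u,\mathbf v\in\Delta. \tag{4}
$$

Let the matrices $Q_k$ satisfy $\nu_{\min}\|\mathbf d\|^2\le\mathbf d^TQ_k\mathbf d\le\nu_{\max}\|\mathbf d\|^2$ for all $\mathbf d$ and $k$, where $\nu_{\min}>0$. The Sun–Zhang step length is

$$
\alpha_k=-\frac{\delta\,\mathbf g_k^T\mathbf d_k}{\mathbf d_k^TQ_k\mathbf d_k},\qquad 0<\delta<\frac{\nu_{\min}}{\mu}. \tag{5}
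$$

A quotient in (3) or (5) with zero denominator is read as $0$. This changes no run in which the formulas are defined, and it also covers the runs in which they break down.

For the Hestenes–Stiefel method we shall also need a constant $\lambda>0$ such that

$$
(\nabla f(\mathbf u)-\nabla f(\mathbf v))^T(\mathbf u-\mathbf v)\ge\lambda\|\mathbf u-\mathbf v\|^2,\qquad \mathbf u,\mathbf v\in\Delta. \tag{6}
$$

In [2], $\mu$ is a Lipschitz constant on a neighborhood of $\Delta$. Every step length allowed there is therefore allowed here.

## 3 Properties of the Functional

Extend $\mathbf u$ to an image $\hat{\mathbf u}$ on $\mathcal A$ by the values $y_p$ outside $\mathcal N$. Let $E$ list, once each, the pairs $e=(p,q)$ of neighbors with at least one member in $\mathcal N$. The differences $\hat u_p-\hat u_q$ over $E$ form a vector $D\mathbf u+\mathbf b$, where $\mathbf b$ is constant and $D\mathbf u$ lists the differences of $\mathbf u$ extended by zero. Since $\varphi$ is even, each pair has total weight $2$ in (1). Hence

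$$
\mathcal F(\mathbf u)=2\sum_{e\in E}\varphi\big((D\mathbf u+\mathbf b)_e\big),\qquad
\nabla^2\mathcal F(\mathbf u)=2D^T\operatorname{diag}\big[\varphi''\big((D\mathbf u+\mathbf b)_e\big)\big]D. \tag{7}
$$

The matrix $D$ is injective. Indeed, if $D\mathbf u=\mathbf 0$, then the extension of $\mathbf u$ by zero takes equal values at any two neighbors. It is therefore constant on the connected grid, and the constant is $0$ because $\mathcal N\neq\mathcal A$.

**Theorem 1.** *Let $f=\mathcal F$ and let $\mathbf u_0$ be arbitrary. Then $\Delta$ is compact, and (4) and (6) hold for some $\mu,\lambda>0$. Moreover, $\mathcal F$ is strictly convex and has a unique minimizer $\mathbf u^*$, which lies in $[s_{\min},s_{\max}]^c$.*

*Proof.* Each term of the sum in (7) is at least $\varphi(0)$, so each is bounded on $\Delta$. Thus $D\mathbf u$ is bounded on $\Delta$, and by injectivity so is $\mathbf u$. Hence $\Delta$ is compact and a minimizer exists.

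By (7) and injectivity, the Hessian is continuous and positive definite. This gives strict convexity and uniqueness. By compactness, $\lambda I\preceq\nabla^2\mathcal F\preceq\mu I$ on a closed ball containing $\Delta$, for some $\mu,\lambda>0$. Integrating along segments gives (4) and (6).

Finally, clipping to $[s_{\min},s_{\max}]$ fixes every $y_p$ and increases no $|\hat u_p-\hat u_q|$. It therefore maps $\mathbf u^*$ to a minimizer, which must be $\mathbf u^*$ itself. □

## 4 Convergence of the Method

We begin with the consequences of the step length formula, which hold for any $\beta_k$. Put

$$
\sigma_k=(\mu+\nu_{\max}/\delta)\,\|\mathbf s_k\|.
$$

**Theorem 2.** *Let $f$ be continuously differentiable, let $\Delta$ be compact, and assume (4). Then the iterates (2), (5) stay in $\Delta$, the values $f(\mathbf u_k)$ are nonincreasing, and $\sum_k\sigma_k^2<\infty$. Moreover,*

$$
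\max\{|\mathbf g_k^T\mathbf d_k|,\ |\mathbf g_{k+1}^T\mathbf d_k|\}\le\sigma_k\|\mathbf d_k\|, \tag{8}
$$

$$
(\mathbf g_k^T\mathbf d_k)(\mathbf g_{k+1}^T\mathbf d_k)\ge0. \tag{9}
$$

*Proof.* By (5), $\delta\,\mathbf g_k^T\mathbf d_k=-\alpha_k\mathbf d_k^TQ_k\mathbf d_k$. Hence

$$
\mathbf g_k^T\mathbf s_k\le-\frac{\nu_{\min}}{\delta}\|\mathbf s_k\|^2,\qquad
|\mathbf g_k^T\mathbf d_k|\le\frac{\nu_{\max}}{\delta}\|\mathbf s_k\|\,\|\mathbf d_k\|. \tag{10}
$$

Suppose that $\mathbf u_k\in\Delta$. Put $h(t)=f(\mathbf u_k+t\mathbf s_k)$ and $\eta=\nu_{\min}/\delta-\mu>0$. If $t\in[0,1]$ and $\mathbf u_k+t\mathbf s_k\in\Delta$, then (4) and (10) give

$$
h'(t)\le\mathbf g_k^T\mathbf s_k+\mu\|\mathbf s_k\|^2\le-\eta\|\mathbf s_k\|^2. \tag{11}
$$

Let $[0,\tau]$ be the largest initial subinterval of $[0,1]$ on which $\mathbf u_k+t\mathbf s_k\in\Delta$. If $\tau<1$, then $\mathbf s_k\ne\mathbf 0$ and $h'(\tau)<0$, so the interval could be extended. Thus $\tau=1$.

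It follows that $\mathbf u_{k+1}\in\Delta$ and $f(\mathbf u_{k+1})\le f(\mathbf u_k)-\eta\|\mathbf s_k\|^2$. Since $f$ is bounded on $\Delta$, summing gives $\sum_k\sigma_k^2<\infty$. Inequality (8) follows from (10) and (4). Inequality (9) is trivial if $\mathbf s_k=\mathbf 0$, and otherwise follows from $h'(0)h'(1)>0$. □

The next theorem treats the five methods together.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $\beta_k$ be given by any one of the formulas (3). For $\beta_k^{HS}$, assume also (6). Then $\inf_k\|\mathbf g_k\|=0$.*

*Proof.* Suppose not. Since $\Delta$ is compact, there are constants with $0<\varepsilon\le\|\mathbf g_k\|\le\Gamma$ for all $k$.

Take the inner product of $\mathbf g_k=-\mathbf d_k+\beta_k\mathbf d_{k-1}$ with $\mathbf g_k$. By (8),

$$
\varepsilon^2\le\sigma_k\|\mathbf d_k\|+\sigma_{k-1}\|\beta_k\mathbf d_{k-1}\|\le(\sigma_k+\sigma_{k-1})(\|\mathbf d_k\|+\Gamma).
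$$

Since $\sigma_k\to0$, we get

$$
\|\mathbf d_k\|\to\infty. \tag{12}
$$

Next, $\mathbf d_k$ and $\beta_k\mathbf d_{k-1}$ have the same component orthogonal to $\mathbf g_k$. By Pythagoras' theorem and (8),

$$
\Big(1-\frac{\sigma_k^2}{\varepsilon^2}\Big)\|\mathbf d_k\|^2\le\|\mathbf d_k\|^2-\frac{(\mathbf g_k^T\mathbf d_k)^2}{\|\mathbf g_k\|^2}\le\beta_k^2\|\mathbf d_{k-1}\|^2. \tag{13}
$$

Choose $K$ so that $\sum_{k>K}\sigma_k^2/\varepsilon^2\le3/4$ and $\|\mathbf d_k\|>\Gamma$ for all $k>K$. For these $k$ we have $\beta_k\ne0$, so the denominator of $\beta_k$ is nonzero. Multiply the inequalities (13) from $K+1$ to $k$, and use $\prod(1-a_j)\ge1-\sum a_j$ for $a_j\in[0,1]$. This gives

$$
\|\mathbf d_k\|\le2\|\mathbf d_K\|\,|B_k|,\qquad\text{where } B_k=\beta_{K+1}\cdots\beta_k. \tag{14}
$$

It now suffices to show that

$$
B_k=O\big(1+|\mathbf g_k^T\mathbf d_k|\big). \tag{15}
$$

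Indeed, (14), (15) and (8) give $\|\mathbf d_k\|=O(1+\sigma_k\|\mathbf d_k\|)$, which contradicts (12) because $\sigma_k\to0$. We check (15) for each formula, with $k>K$.

*FR.* The product telescopes to $B_k=\|\mathbf g_k\|^2/\|\mathbf g_K\|^2$, which is bounded.

*PR.* By (4), $|\beta_k|\le\Gamma\mu\|\mathbf s_{k-1}\|/\varepsilon^2\to0$, so $B_k$ is bounded.

*HS.* We have $\beta_k\mathbf d_{k-1}=(\mathbf g_k^T\mathbf z_k/\mathbf s_{k-1}^T\mathbf z_k)\,\mathbf s_{k-1}$, where $\mathbf s_{k-1}\ne\mathbf 0$ because $\mathbf z_k\neq\mathbf 0$. By (4) and (6), this vector has norm at most $\Gamma\mu/\lambda$. So $\beta_k\to0$ by (12), and $B_k$ is bounded.

*CD.* By (2) and (9),

$$
-\mathbf g_k^T\mathbf d_k=\|\mathbf g_k\|^2\Big(1+\frac{\mathbf g_k^T\mathbf d_{k-1}}{\mathbf g_{k-1}^T\mathbf d_{k-1}}\Big)\ge\|\mathbf g_k\|^2.
$$

Hence $0<\beta_{k+1}\le\|\mathbf g_{k+1}\|^2/\|\mathbf g_k\|^2$, and $B_k$ is bounded as for FR.

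*DY.* Since $\|\mathbf g_k\|^2=\beta_k\mathbf d_{k-1}^T\mathbf z_k$, (2) gives $\mathbf g_k^T\mathbf d_k=\beta_k\,\mathbf g_{k-1}^T\mathbf d_{k-1}$. Hence $B_k=\mathbf g_k^T\mathbf d_k/\mathbf g_K^T\mathbf d_K$. Here $\mathbf g_K^T\mathbf d_K\ne0$, for otherwise $\mathbf s_K=\mathbf 0$ and the denominator of $\beta_{K+1}$ would vanish. □

We can now deduce the main theorem of [2].

**Theorem 4.** *Let $\mathcal F$ be given by (1), where $\mathcal N\ne\mathcal A$ and $\varphi$ is even and twice continuously differentiable with $\varphi''>0$. For any $\mathbf u_0\in\mathbb R^c$ and any one of the formulas (3), the iterates (2) for $f=\mathcal F$ with step length (5) converge to the unique global minimizer $\mathbf u^*\in[s_{\min},s_{\max}]^c$ of $\mathcal F$.*

*Proof.* By Theorem 1, Theorems 2 and 3 apply. Convexity gives

$$
0\le\mathcal F(\mathbf u_k)-\mathcal F(\mathbf u^*)\le\mathbf g_k^T(\mathbf u_k-\mathbf u^*)\le\|\mathbf g_k\|\operatorname{diam}\Delta.
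$$

Since $\mathcal F(\mathbf u_k)$ is nonincreasing and $\inf_k\|\mathbf g_k\|=0$, we have $\mathcal F(\mathbf u_k)\to\mathcal F(\mathbf u^*)$. Every limit point of $\{\mathbf u_k\}$ is therefore a minimizer, and so equals $\mathbf u^*$. As $\Delta$ is compact, $\mathbf u_k\to\mathbf u^*$. □

## 5 Conclusion

We have proved the convergence theorem of Cai, Chan and Morini from first principles, for all five methods and all admissible $Q_k$ and $\delta$. The properties of the functional come from the injectivity of one matrix. The convergence of the iteration comes from the two components of the CG recursion.

In the analysis of the iteration, strong convexity is used only for the Hestenes–Stiefel formula, whereas [14] assumes it for the Fletcher–Reeves and Dai–Yuan formulas as well. The Lipschitz condition (4) is needed for every method, since it enters the step length. The potentials $|t|^{1+\epsilon}$ with $0<\epsilon<1$, proposed for future study in [2], are therefore not covered.
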